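# The Asymptotically Least Order of Output Regulators for 1-D Parabolic Systems with Generic Sensors and Large or Nearly Resonant Exosystems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine asymptotically how many states a linear time-invariant (LTI) tracking-error-based regulator needs for a 1-D diffusion-reaction equation with Neumann actuation and one distributed sensor. Let $\delta$ be the prescribed decay rate and $N_0$ the number of plant modes that decay no faster than $e^{-\delta t}$. Let $\mathbf m$ be the minimal polynomial of the exosystem, $K$ its degree, and $\Lambda=\log(\delta^K/\min|\mathbf m|)$, with the minimum taken over the transmission zeros. For almost every sensor in $L^2(0,1)$, we prove that the least order is asymptotic to $K+\min_{\tau>0}(2\pi N_0\cosh\tau+\Lambda)/(4\tau)$ as $\delta\to\infty$. The exosystem may vary with $\delta$ and have any dimension, provided that its eigenvalues lie in the closed right half-plane, are $o(\delta)$, and are not transmission zeros. The upper bound is constructive, and the lower bound applies to all LTI controllers. Polynomial, periodic and nearly resonant signals are treated as examples.

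**Key words:** output regulation; parabolic systems; minimal controller order; transmission zeros; rational Krylov spaces.

## 1 Introduction

Output regulation asks for a stabilizing controller that removes the tracking error caused by the signals of an exosystem. By the internal model principle [5], the controller must contain a copy of the exosystem. For stable plants this copy can be enough [17], [21]. If the plant is unstable, or if a decay rate is prescribed, further states are needed in general.

For parabolic systems, finitely many further states suffice. Stabilizing compensators were constructed in [3], [10] and recently, for very general unbounded input and output operators, in [16]. A sufficient order can be computed from LMIs [10] or from a small-gain condition [7]. Finite-dimensional regulators were obtained by dual observers in [4] and by Galerkin approximation with model reduction in [19].

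The closest work is that of Li, Fridman and Weiss [13], whose plant we consider. Their Theorem 4.1 gives a regulator with decay rate $\delta$ and order $N+n_w$, where $n_w$ is the dimension of the exosystem. The number $N$ must make an LMI feasible, and this is proved for all sufficiently large $N$. Neither [13] nor the other works on parabolic systems cited above determine how the necessary order depends on the rate and on the exosystem.

**We replace the condition that the order be sufficiently large by an asymptotically exact formula.** With the notation of the abstract, the least order of an LTI regulator is
$$
n_*=(1+o(1))(K+\mathcal N),\qquad \mathcal N=\min_{\tau>0}\frac{2\pi N_0\cosh\tau+\Lambda}{4\tau}.\tag{1}
$$
Theorem 5.1 proves this as $\delta\to\infty$, for exosystems that satisfy the transmission zero condition and have spectral radius $o(\delta)$. It holds for almost every sensor and for an explicit class of sensors, and the exceptional set does not depend on the exosystem. It does not cover every sensor allowed in [13].

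The number $\Lambda$ measures the margin in the transmission zero condition. If $\Lambda=o(N_0)$, it plays no role and (1) reduces to $n_*\sim2.370\ldots N_0$. The main content of (1) is the price of the exosystem outside this range. For the sensors above, Section 6 derives the following consequences; in the first two, $0$ must not be a transmission zero.

- Polynomial signals with $K\sim\sqrt\delta$ need $n_*\sim K\log\delta/(4\log\log\delta)$. Hence no bound $C(N_0+n_w)$ is possible.
- Periodic signals with $K\sim\delta^\gamma$ harmonics, $1/2<\gamma<1$, need $n_*\sim\frac{3\gamma-1}{4\gamma-2}K$ for almost every period.
- For fixed $\delta$, exosystems of bounded dimension and bounded spectrum with $\varepsilon=\min|\mathbf m|\to0$ need $n_*\sim\log(1/\varepsilon)/(4\log\log(1/\varepsilon))$.

Several ideas come from earlier work. The controller is built like a functional observer [14] on a rational Krylov space. Constrained logarithmic potentials were used for discrete orthogonal polynomials in [20] and for rational Krylov spaces in [1]. Roots of high multiplicity are familiar from abscissa minimization [2], geometrically spaced poles from [18], and sensitivity constraints at transmission zeros from [6]. We also use Wegner's spectral averaging [22] and the construction of multipliers by discretizing a measure [11].

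**Notation.** $\mathbb C_+$ is the closed right half-plane. The letter $C$ denotes positive constants that do not depend on the large parameters, and $A\asymp A'$ means $A'/C\le A\le CA'$. A polynomial *divides* a function if the function vanishes at its zeros, with multiplicity. The Riesz measure of a subharmonic function $v$ is $\Delta v/2\pi$. For a measure $\sigma$, $|\sigma|$ is its mass and $\mathcal L[\sigma](\zeta)=\int\log|1-\zeta/z|\,d\sigma(z)$.

## 2 Problem setup

On the state space $L^2(0,1)$, consider
$$
\begin{aligned}
&z^o_t=(p(x)z^o_x)_x+q(x)z^o+g(x)d_1w,\\
&z^o_x(0,t)=d_2w,\qquad z^o_x(1,t)=u+d_3w,\\
&\dot w=Sw,\qquad e=\int_0^1c(x)z^o(x,t)\,dx+Qw.
\end{aligned}\tag{2}
$$
All data are real, with $0<p\in C^2[0,1]$, $q\in C^1[0,1]$ and $g,c\in L^2(0,1)$. We call $c$ the *sensor*. The matrix $S\in\mathbb R^{n_w\times n_w}$ has spectrum in $\mathbb C_+$ and minimal polynomial $\mathbf m$ of degree $K\ge1$. The rows $Q,d_i$ are unknown.

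A controller of order $n$ is a real system
$$
\dot x_c=A_cx_c+B_ce,\qquad u=C_cx_c+D_ce,\qquad x_c\in\mathbb R^n.\tag{3}
$$
It is a *$\delta$-regulator* if the closed-loop semigroup has norm $O(e^{-\delta t})$ and $e(t)=O(e^{-\delta t})$ for all $Q,d_i$ and all initial states. We denote the least order of a $\delta$-regulator by $n_*=n_*(\delta,S)$.

Let $\phi(\cdot,s)$ solve $(p\phi')'+q\phi=s\phi$ with $\phi(0,s)=1$ and $\phi'(0,s)=0$. The transfer function from $u$ to $e$ is $\mathbf N/\mathbf D$, where
$$
\mathbf N(s)=\int_0^1c(x)\phi(x,s)\,dx,\qquad \mathbf D(s)=\phi'(1,s).
$$

**Assumption 2.1.** $\mathbf N$ has no zero in $\sigma(S)$.

Let $\lambda_1<\lambda_2<\cdots$ be the Neumann eigenvalues of $f\mapsto-(pf')'-qf$, with real orthonormal eigenfunctions $\phi_j$. Put
$$
N_0=\#\{j:\lambda_j\le\delta\},\qquad \Lambda=\log\frac{\delta^K}{\min\{|\mathbf m(s)|:\mathbf N(s)=0\}}.
$$
The functions $p,q,g,c$ are fixed. A sequence of pairs $(\delta,S)$ is *admissible* if $\delta\to\infty$, each $S$ satisfies Assumption 2.1, and the spectral radius of $S$ is $o(\delta)$. No bound on $K$ or $\Lambda$ is imposed. We omit the index of the sequence.

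## 3 Controller design

### 3.1 Modal decomposition

With $\ell=\int_0^1p^{-1/2}dx$, introduce
$$
\zeta=-\ell^2(s+\lambda_1),\qquad \mu_j=\ell^2(\lambda_j-\lambda_1),\qquad r_j=\ell^2p(1)\phi_j(1)\langle c,\phi_j\rangle .
$$
We call the $\mu_j$ *nodes*; note that $\mu_1=0$. Put $D(\zeta)=\mathbf D(s)$ and $N(\zeta)=-\mathbf N(s)$. Let $m(\zeta)=\prod_{i=1}^K(\zeta-\zeta_i)$ be the monic polynomial in $\zeta$ proportional to $\mathbf m(s)$. The eigenfunction expansion of the transfer function reads
$$
P(\zeta):=\frac{N(\zeta)}{D(\zeta)}=\sum_{j\ge1}\frac{r_j}{\zeta-\mu_j},\qquad N(\mu_j)=r_jD'(\mu_j).
$$

Let $h(\zeta)=|\mathrm{Im}\sqrt\zeta|$. Its Riesz measure is $d\sigma_0=dx/(2\pi\sqrt x)$ on $(0,\infty)$. The classical Sturm–Liouville asymptotics [15] state that $\mu_j=\pi^2(j-1)^2+O(1)$, that $|\phi_j(1)|\asymp1$, and that $D$ is a constant multiple of $\sqrt\zeta\sin\sqrt\zeta+O(e^{h})$. Hence $\sum r_j^2<\infty$, $|D'(\mu_j)|\asymp1$, and
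$$
|D(\zeta)|\asymp e^{h(\zeta)}\min\Big\{(1+|\zeta|)^{1/2},\ \min_j|\zeta-\mu_j|\Big\}.\tag{4}
$$
Since $|\mu_i-\mu_j|\ge|i-j|(i+j)/C$, treating the nearest node separately and applying the Cauchy–Schwarz inequality gives
$$
\Big|D(\zeta)\sum_j\frac{\kappa_j}{\zeta-\mu_j}\Big|\le C(1+|\zeta|)^{1/2}e^{h(\zeta)}\Big(\sum_j\frac{|\kappa_j|^2}{j}\Big)^{1/2}.\tag{5}
$$
If the last sum is finite, the series on the left tends to zero on the *midpoint circles* $|\zeta|=(\mu_i+\mu_{i+1})/2$ as $i\to\infty$.

We use two standard facts.

**(F1)** [8, Theorem 4.1.9]. A sequence of subharmonic functions $v_i$ on a domain, locally uniformly bounded above, either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic function $v$. Along that subsequence the Riesz measures converge vaguely, and $\limsup\sup_Jv_i\le\sup_Jv$ for compact $J$.

**(F2)** [12, Lectures 2 and 11]. Let $f\not\equiv0$ be entire, with $\log|f|\le C(1+|\zeta|^{1/2})$. Then $f$ has $O(\sqrt\varrho)$ zeros in $|\zeta|\le\varrho$. For large $\varrho$ we have $\log|f|\ge-C'\sqrt\varrho$ on some circle about $0$ with radius in $[\varrho/2,\varrho]$.

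### 3.2 Steady state formulation

For a controller (3), write $\det(sI-A_c)$, up to a nonzero constant, as $a(\zeta)$, and write its transfer function as $b(\zeta)/a(\zeta)$. Thus $\deg b\le\deg a=n$, and every such pair of real polynomials has a realization of order $n$. Put
$$
F=aD+bN .
$$

**Proposition 3.1.** *Let Assumption 2.1 hold. For a $\delta$-regulator, $m$ divides $a$ and $F$ has no zero with $\mathrm{Re}\,\zeta<\ell^2(\delta-\lambda_1)$. Conversely, if $m$ divides $a$ and $F$ has no zero with $\mathrm{Re}\,\zeta\le\ell^2(\delta-\lambda_1)$, then (3) is a $\delta$-regulator.*

The proof is given in the Appendix.

### 3.3 Nondegenerate sensors

For positive weights $\rho_j$, let $\mathcal H$ be the space of complex sequences with $\|f\|^2=\sum\rho_j|f_j|^2<\infty$. Define
$$
\Phi_f(\zeta)=\sum_j\frac{\rho_jf_j}{\zeta-\mu_j},\qquad M=\mathrm{diag}\{r_j/\rho_j\}.
$$
Functions are identified with their sequences of values at the nodes. For a real monic polynomial $\omega$ with no zero at a node, let $\mathcal K(\omega)$ be the space of strictly proper rational functions with denominator $\omega$. Partial fractions show that $f\perp\mathcal K(\omega)$ if and only if $\omega$ divides $\Phi_f$. Let $M_\omega$ be the orthogonal compression of $M$ to $\mathcal K(\omega)$.

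For positive integers $R,k$, with $R$ not a node, put
$$
X=R+4k^2,\qquad \omega(\zeta)=(\zeta-R)^k\prod_{l=0}^{I}\big((\zeta-R)^2+4^lR^2\big)^{L},\tag{6}
$$
where $I=\lceil\log^2X\rceil$ and $L=\lceil\log^3X\rceil$.

We call $c$ *nondegenerate* if there are weights for which the following conditions hold. None of them involves the exosystem.

- **(G1)** $|r_j|\ge j^{-C}/C$, $\ j^{-C}/C\le\rho_j\le C$, and $r_j^2\le Cj\rho_j$.
- **(G2)** $|D(z)N'(z)|\ge e^{-C(1+\sqrt{|z|})}$ at every zero $z$ of $N$.
- **(G3)** For $\omega$ as in (6), $\|M_\omega^{-1}\|\le X^3$ whenever $X$ is large enough.
- **(G4)** Let $X\to\infty$ through integers, let $a,b$ be real polynomials depending on $X$, and let $F=aD+bN$. If $X^{-1/2}\log|F(X\,\cdot)|$ and $X^{-1/2}\log|b(X\,\cdot)|$ converge in $L^1_{\rm loc}(\mathbb C)$, then the Riesz measures of the limits satisfy $\sigma_F+\sigma_b\ge\sigma_0$.

Let $c^0=\sum_j\phi_j/\big(j\ell^2p(1)\phi_j(1)\big)$, which belongs to $L^2(0,1)$.

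**Proposition 3.2.**

*(a) For every $c\in L^2(0,1)$, the sensor $c+\theta_0c^0+\theta_1\phi_1+\theta_2\phi_2$ is nondegenerate for Lebesgue almost every $\theta\in\mathbb R^3$.*

*(b) Every sensor with $r_j\ge j^{-C}/C$ for all $j$ is nondegenerate.*

The proof is given in the Appendix. Part (a) says that nondegenerate sensors are prevalent in the sense of [9]. This is the meaning of "almost every sensor" in this paper.

### 3.4 Controller construction

From now on $c$ is nondegenerate. The entire function $N$ has order at most $1/2$, and it is not constant because $0\ne N(\mu_j)\to0$. Hence it has a zero $z_0$.

Along an admissible sequence, take $R=\ell^2\delta+O(1)$, so that $\sqrt R\sim\pi N_0$. Let $z_*$ minimize $|m|$ over the zeros of $N$. In the proofs we use
$$
\Lambda=\log\frac{R^K}{|m(z_*)|},\qquad \mathcal N=\min_{\tau>0}\frac{2\sqrt R\cosh\tau+\Lambda}{4\tau}.
$$
From $|m(z_*)|\le|m(z_0)|\le(|z_0|+\max|\zeta_i|)^K$ we obtain
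$$
K=o(\Lambda),\qquad |z_*|=o(R).\tag{7}
$$
In particular, these versions of $\Lambda$ and $\mathcal N$ differ from the original ones by factors $1+o(1)$.

The number $\mathcal N$ solves $2V_R(\mathcal N)=\Lambda$, where
$$
V_R(k)=\max_{\tau\ge0}\big(2k\tau-\sqrt R\cosh\tau\big)=2k\,\mathrm{arsinh}\frac{2k}{\sqrt R}-\sqrt{R+4k^2}.\tag{8}
$$
Let $\tau_0>0$ solve $\tau_0\tanh\tau_0=1$, and put $L_0=1/\sinh\tau_0=0.6627\ldots$. Then $V_R(k)\ge0$ if and only if $R\le4k^2L_0^2$.

Fix $0<\epsilon<1$. The regulator is obtained as follows.

> **Step 1.** Let $R$ be the least integer above $\ell^2(\delta-\lambda_1)$ that is not a node, and let $k=\lceil(1+\epsilon)\mathcal N\rceil$. Define $X,\omega$ by (6) and put $\mathcal K_0=\mathcal K((\zeta-R)^k)$. Find $f^0\in\mathcal K_0$ such that $\langle\beta,f^0\rangle=\lim_{\zeta\to\infty}\zeta\beta(\zeta)$ for all $\beta\in\mathcal K_0$. Put $\Psi=1+\Phi_{f^0}$.
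>
> **Step 2.** Put
> $$B(\zeta)=\prod_{i=1}^K\frac{\zeta-\zeta_i}{\zeta-(2R-\bar\zeta_i)},\qquad \Gamma=\frac{D\Psi}{BN}.$$
> Let $\Gamma_S$ be the sum of the principal parts of $\Gamma$ at the zeros of $m$, and let $\Gamma_0=\Gamma-\Gamma_S$.
>
> **Step 3.** Find $\beta\in\mathcal K(\omega)$ such that $M(\beta-\Gamma_0)\perp\mathcal K(\omega)$.
>
> **Step 4.** Put $a=m\omega\alpha$ and $b=m\omega(\beta+\Gamma_S)$, where
> $$\alpha(\zeta)=1+\sum_jr_j\frac{\beta(\mu_j)-\beta(\zeta)}{\zeta-\mu_j}.$$

The function $\Gamma_0$ is analytic at the nodes and at the zeros of $m$, even if some of these coincide. Lemma 4.4 below shows that $M\Gamma_0\in\mathcal H$, so Step 3 has a unique solution for large $\delta$ by (G3). Partial fractions give $\alpha-1\in\mathcal K(\omega)$. Thus $a,b$ are real polynomials with $\deg b<\deg a=K+\deg\omega$.

## 4 Stability analysis

In this section $R,k,X$ are as in Step 1, $\delta$ is large, and $V=V_R(k)$. Inserting in (8) the maximizer for $V_R(\mathcal N)$ gives $V\ge\Lambda/2+\epsilon(\Lambda/2+2\mathcal N)$. Since $X\le6k^2$, it follows that
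$$
2V\ge(1+\epsilon)\Lambda+\tfrac12\epsilon\sqrt X .\tag{9}
$$

**Lemma 4.1.** *Let $Y$ be large, and let the degree of $\omega$ and the moduli of its zeros be at most $Y$. Then $(1+\mu_j)|\beta(\mu_j)|\le Y^C\|\beta\|$ for all $\beta\in\mathcal K(\omega)$ and all $j$.*

*Proof.* Put $T=Y^5$. For $\mu_j\le T^2$ the claim follows from (G1).

Let $d=\deg\omega$ and $\pi_0(x)=x^d(\beta\omega)(1/x)$. This polynomial has degree at most $d$, vanishes at $0$, and satisfies $|\pi_0(1/\mu)|\asymp|\beta(\mu)|$ for $\mu\ge T$. Markov's inequality gives $|\pi_0'|\le2Y^2T\max|\pi_0|$ on $[0,1/T]$. The points $1/\mu_j$ with $T\le\mu_j\le T^2$ form a $CT^{-3/2}$-net of this interval. Hence $\max|\pi_0|$ is at most twice the maximum over the net, and so at most $Y^C\|\beta\|$. The derivative bound now yields $|\pi_0(x)|\le Y^C\|\beta\|x$, which covers the remaining nodes. □

**Lemma 4.2.** *Let $G$ be entire and divisible by $(\zeta-R)^k$, with $|G|\le(1+|\zeta|)^{1/2}e^h$. Then, for $0<\varepsilon_1\le1/2$,*
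$$
|G(\zeta)|\le C\sqrt X\times\begin{cases}e^{-V},&0\le\zeta\le R,\\ e^{-k/C},&R\le\zeta\le3R,\\ e^{-V+C\varepsilon_1k},&|\zeta|\le\varepsilon_1R.\end{cases}
$$

*Proof.* The function $y=\sqrt{X-\zeta}/(2k)$ maps $\mathbb C\setminus[X,\infty)$ onto the right half-plane and sends $R$ to $1$. We have $h(\zeta)\le2k\,\mathrm{Re}\,y$ and $1+|\zeta|\le2X|1+y|^2$. The Schwarz lemma for $Ge^{-2ky}/(1+y)$ gives
$$
|G|\le\sqrt{2X}\,|1+y|\,e^{2kU_1(y)},\qquad U_1(y)=\mathrm{Re}\,y-\tfrac12\log\Big|\frac{y+1}{y-1}\Big| .
$$
At $\zeta=0$ we have $2kU_1(y)=-V$ by (8), and $U_1$ increases on $(1,\infty)$. This gives the first bound.

For $\zeta\in[R,3R]$ we have $0<1-2L_0^2\le y^2\le1$ and $U_1(y)\le-y^3/3$, which gives the second.

On $|\zeta|\le\varepsilon_1R$ the variable $y$ changes by $O(\varepsilon_1)$. The third bound then follows from $\frac{y-1}{y+1}=\frac{R-\zeta}{4k^2(y+1)^2}$. □

Let $\Omega$ be the open sector $|\arg(3R/2-\zeta)|<3\pi/4$.

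**Lemma 4.3.** *We have $\|f^0\|\le X^C$. The function $D\Psi$ is divisible by $(\zeta-R)^k$ and has no zero in $\Omega\setminus\{R\}$. If $f\perp\mathcal K_0$, then $|\Phi_f/\Psi|\le C\|f\|$ in $\Omega$.*

*Proof.* The bound on $f^0$ follows from Lemma 4.1. Divisibility follows by taking $\beta=(\zeta-R)^{-l}$, $1\le l\le k$, in Step 1.

Let $\psi\perp\mathcal K_0$. By (5), Lemma 4.2 applies to a multiple of $D\Phi_\psi$, whose value at $\mu_j$ is $D'(\mu_j)\rho_j\psi_j$. By (9) and (G1), the nodes in $[0,3R]$ therefore carry at most a third of $\|\psi\|^2$. Hence
$$
\mathcal E(\psi):=\sum_j\rho_j\mu_j|\psi_j|^2\ge2R\|\psi\|^2.\tag{10}
$$

Now let $f\perp\mathcal K_0$ and $\xi\in\mathbb C$. Suppose that $D(\Phi_f-\xi\Psi)$ vanishes at $z\in\Omega\setminus\{R\}$. Partial fractions give
$$
\frac{\Phi_f-\xi\Psi}{\zeta-z}=\Phi_\psi,\qquad (\mu_j-z)\psi_j=f_j-\xi f^0_j,\qquad \xi=-\sum_j\rho_j\psi_j .
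$$
If $z$ is a node, the last relation defines the entry of $\psi$ at that node. Since $(\zeta-R)^k$ divides $\Phi_\psi$, we have $\psi\perp\mathcal K_0$, and in particular $\psi\perp f^0$. Thus
$$
\mathcal E(\psi)-z\|\psi\|^2=\langle f,\psi\rangle .
$$
For $x\ge2R$ we have $|x-z|\ge x/6$. With (10), this gives $\mathcal E(\psi)\le6\|f\|\|\psi\|$, and so $\mathcal E(\psi)+\|\psi\|^2\le C\|f\|^2$. Since $\sum\rho_j/(1+\mu_j)<\infty$, we conclude that $|\xi|\le C\|f\|$.

The choice $f=0$, $\xi=1$ shows that $D\Psi$ cannot vanish at $z$. The choice $\xi=(\Phi_f/\Psi)(z)$ gives the last assertion. □

The next lemma is the point at which $\Lambda$ enters. Two factors $e^{-V}$ together offset one factor $e^{\Lambda}$.

**Lemma 4.4.** *There are $\beta^*\in\mathcal K_0$ and $f^1\in\mathcal H$ such that $M\Gamma_0=M\beta^*+f^1$ and $\|f^1\|\le X^C$.*

*Proof.* Fix a small $\varepsilon_1>0$. By (F2), choose $\varrho\in[\varepsilon_1R/2,\varepsilon_1R]$ with $|DN|\ge e^{-C\sqrt\varrho}$ on $|\zeta|=\varrho$. For large $\delta$ all $\zeta_i$ lie in $|\zeta|<\varrho/2$. We have $|1/B|\le(4R)^K/|m|$ for $|\zeta|\le R$. Hence
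$$
|1/B|\le(16/\varepsilon_1)^K\quad(\varrho\le|\zeta|\le R),\qquad |1/B(z)|\le4^Ke^\Lambda\quad(N(z)=0,\ |z|<\varrho).\tag{11}
$$

Let $\mathcal C$ be the boundary of the disc $|\zeta|<\varrho$ with small discs about the zeros of $N$ removed. The removed discs contain no node and no $\zeta_i$. Put
$$
v_j=\frac1{2\pi\mathrm i}\int_{\mathcal C}\frac{\Gamma(\zeta)}{\zeta-\mu_j}\,d\zeta .
$$
Then $v_j=\Gamma_0(\mu_j)$ for $\mu_j<\varrho$, and $v_j=-\Gamma_S(\mu_j)$ for $\mu_j>\varrho$. So the entries of $M(\Gamma_0-v)$ are $0$ in the first case and $f^0_j/B(\mu_j)$ in the second.

For $\mu_j>R$ we have $|1/B(\mu_j)|\le1$. For $\varrho<\mu_j<R$, Lemma 4.2 applied to $D\Psi$ gives $|f^0_j|\le X^Ce^{-V}$, while $|1/B(\mu_j)|\le e^V$ by (7), (9) and (11). Therefore $\|M(\Gamma_0-v)\|\le X^C$.

It remains to approximate $v$. Let $\sum|\kappa_j|^2/j\le1$, with $\sum\kappa_j\beta(\mu_j)=0$ for all $\beta\in\mathcal K_0$. Then $G=D\sum\kappa_j/(\zeta-\mu_j)$ is divisible by $(\zeta-R)^k$, and
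$$
\sum_j\kappa_jv_j=\frac1{2\pi\mathrm i}\int_{\mathcal C}\frac{G\cdot D\Psi}{B\,DN}\,d\zeta .
$$
Apply Lemma 4.2 to both $G$ and $D\Psi$. On the outer circle use (11) and the choice of $\varrho$. The $O(\sqrt\varrho)$ small circles give residues at simple zeros of $N$, which we estimate by (11) and (G2). We obtain
$$
\Big|\sum_j\kappa_jv_j\Big|\le X^C(16/\varepsilon_1)^K\exp\big(\Lambda-2V+C\sqrt{\varepsilon_1X}\big),
$$
with $C$ independent of $\varepsilon_1$. Choose $\varepsilon_1$ with $C\sqrt{\varepsilon_1}<\epsilon/4$. By (7) and (9), the right side is at most $1$ for large $\delta$.

By Hilbert space duality, some $\beta^*\in\mathcal K_0$ satisfies $\sum j|v_j-\beta^*(\mu_j)|^2\le1$. Then $\|M(v-\beta^*)\|\le C$ by (G1). □

**Theorem 4.1.** *Let $c$ be nondegenerate and $0<\epsilon<1$. Along any admissible sequence, for all large $\delta$, Steps 1–4 give a strictly proper $\delta$-regulator of order at most $K+(1+2\epsilon)\mathcal N$.*

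*Proof.* The order is $K+k+O(\log^5X)$, where $X\asymp\mathcal N^2$, and $m$ divides $a$. By Proposition 3.1 it suffices to show that $F\ne0$ for $\mathrm{Re}\,\zeta<R$.

Put $f=M(\beta-\Gamma_0)$. The only singularities of $\Gamma_0P=\Psi/B-\Gamma_SP$ are simple poles at the nodes, with residues $r_j\Gamma_0(\mu_j)$. This function tends to $1$ on the midpoint circles. Hence $\Gamma_0P=1+\Phi_{M\Gamma_0}$. Step 4 gives $\alpha+\beta P=1+\Phi_{M\beta}$. Therefore
$$
F=m\omega D\Big(\frac\Psi B+\Phi_f\Big)=\frac mB\cdot\omega\cdot D\Psi\cdot\Big(1+B\frac{\Phi_f}{\Psi}\Big).
$$
For $\mathrm{Re}\,\zeta<R$ the first three factors do not vanish and $|B|\le1$. It remains to prove that $|\Phi_f/\Psi|<1$ there.

By Lemma 4.4, $f=M\tilde\beta-f^1$ with $\tilde\beta=\beta-\beta^*\in\mathcal K(\omega)$. Since $f\perp\mathcal K(\omega)$, (G3) gives $\|\tilde\beta\|\le X^C$.

Suppose first that $\mathrm{Re}\,\zeta<R$ and $|\zeta|\ge2^IR$. Then $\sum_jj/|\zeta-\mu_j|^2\le C/|\zeta|$. By (G1) and the Cauchy–Schwarz inequality,
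$$
|\Phi_f|+|\Psi-1|\le C\big(\|\tilde\beta\|+\|f^1\|+\|f^0\|\big)|\zeta|^{-1/2}\le X^C2^{-I/2}\to0 .
$$

Suppose next that $\mathrm{Re}\,\zeta<R$ and $|\zeta|\le2^IR$. Throughout the half-plane $\mathrm{Re}\,\zeta\le R$, the distance to $\partial\Omega$ is at least $(R+|\zeta|)/C$. So $\zeta$ lies at bounded hyperbolic distance in $\Omega$ from one of the points $R\pm\mathrm i2^lR$, $0\le l\le I$. At these points $\Phi_f/\Psi$ vanishes to order at least $L$. Lemma 4.1 and (G1) give $\|f\|\le e^{C\log^2X}$. By Lemma 4.3 and the Schwarz lemma,
$$
|\Phi_f/\Psi|\le e^{C\log^2X-L/C}\to0 .\qquad\square
$$

## 5 The least order of a regulator

We now consider arbitrary controllers. Let $X\to\infty$ through integers, and let $\deg b\le\deg a=n$ with $n/\sqrt X\to\nu<\infty$. Multiply $a,b$ by a constant so that $\max_{|\zeta|\le X}\max(|a|,|b|)=1$.

By (F1), (4) and (5), we may pass to a subsequence along which $X^{-1/2}\log|f(X\,\cdot)|$ has a limit $u_f$ for $f=a,b,F,N$. Each limit is subharmonic or identically $-\infty$. The limit for $D$ is $h$, and
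$$
u_a,u_b\le\nu\log^+|\zeta|,\qquad u_N\le h,\qquad u_F\le h+\nu\log^+|\zeta|.\tag{12}
$$
Also $u_N(0)=0$, because $N(0)\ne0$. Since $F=aD+bN$, each of $u_F$, $u_a+h$ and $u_b+u_N$ is at most the maximum of the other two.

**Lemma 5.1.** *We have $u_F\not\equiv-\infty$. If $u_b\not\equiv-\infty$, then $u_F+u_b-h$ is subharmonic, and its Riesz measure $\eta$ satisfies $|\eta|\le2\nu$.*

*Proof.* Suppose that $u_F\equiv-\infty$. Interpolate $b$ at the first $J=\lceil(\nu+1)\sqrt X\rceil$ nodes, where $b(\mu_j)=F(\mu_j)/N(\mu_j)$. Since $\prod_{i\le J,\,i\ne j}|\mu_i-\mu_j|\ge(J/C)^{2J}$, the Lagrange basis polynomials are at most $e^{C\sqrt X}$ on $|\zeta|\le X$. With (G1), this gives $u_b\equiv-\infty$. Then $u_a\equiv-\infty$ as well, contrary to the normalization.

Subharmonicity follows from (G4), and the bound on the mass follows from (12). □

**Lemma 5.2.** *Let $n=O(\sqrt X)$, let $m$ divide $a$, let $N(z)=0$, and let $R>0$. Suppose that $R$, $|z|$ and $\max|\zeta_i|$ are $o(X)$, and that $F$ has no zero within distance $R/2$ of $z$. Then*
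$$
\log\frac{R^K}{|m(z)|}\le\big(2n-2K+o(\sqrt X)\big)\log\frac XR .
$$

*Proof.* We may pass to a subsequence as above, with $K/\sqrt X\to\nu_1\le\nu$. Let $[v]$ denote the Riesz mass of $v$ at the origin, with $[-\infty]=\infty$. It is the limit of $\sup_{|\zeta|=\varrho}v/\log\varrho$ as $\varrho\to0$. We claim that $[u_F]\le2\nu-\nu_1$.

If $u_b\equiv-\infty$, then $u_F=u_a+h$ and $[u_F]\le\nu$. Otherwise Lemma 5.1 gives $[u_F]+[u_b]\le2\nu$. We have $[u_a]\ge\nu_1$ and $[u_N]=0$, so the inequality $u_b+u_N\le\max(u_F,u_a+h)$ gives $[u_b]\ge\min([u_F],\nu_1)$. The claim follows in both cases.

Given $\varepsilon>0$, take $\varrho>0$ so small that $F$ eventually has at most $(2\nu-\nu_1+\varepsilon)\sqrt X$ zeros in $|\zeta-z|\le\varrho X$. By $L^1_{\rm loc}$ convergence, the mean of $\log|F|$ over this disc, and hence over its boundary, is at least $-O(\sqrt X)$. Jensen's formula gives
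$$
\log|F(z)|\ge-(2\nu-\nu_1+\varepsilon)\sqrt X\log(X/R)-O(\sqrt X).
$$
On the other hand, $F(z)=a(z)D(z)$, and the maximum principle gives $|a/m|\le(2/X)^K$ on $|\zeta|\le X$. Thus
$$
\log|F(z)|\le\log|m(z)|-K\log X+O(\sqrt X).
$$
Combining the two bounds proves the lemma, since $\log(X/R)\to\infty$. □

The next lemma shows that moving closed-loop poles off the real axis gains nothing.

**Lemma 5.3.** *Let $x_0,\nu_*>0$ satisfy $V_{x_0}(\nu_*)\ge0$. Let $\eta'\ne0$ be a compactly supported positive measure on $\mathrm{Re}\,z\ge x_0$, with $\vartheta:=|\eta'|/(2\nu_*)\le1$. Then there is a positive measure $\chi$ of infinite mass on $[x_0,\infty)$ such that $\chi(J)\le\vartheta\sqrt{|J|}/\pi$ for every interval $J$ of length $|J|$, and*
$$
2\mathcal L[\chi](x)+\mathcal L[\eta'](x)\le2V_{x_0}(\nu_*),\qquad x\ge0 .
$$

*Proof.* By scaling, assume $\nu_*=1/2$, so that $x_0\le L_0^2<1/2$. It suffices to treat a unit mass at a point $z$ and then integrate in $z$.

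For $3/4\le t\le1$ and $\mathrm{Re}\,y\ge0$, put
$$
U_t(y)=\mathrm{Re}\,y-\frac14\log\Big|\frac{y^2+2ty+t}{y^2-2ty+t}\Big|,\qquad W=(y^2+t)^2-4t^2y^2 .
$$
Locally $U_t$ is the real part of an analytic function with derivative
$$
1-\frac{t(t-y^2)}{W}=\frac{y^2(y^2+3t-4t^2)}{W}.\tag{13}
$$
On the imaginary axis, $U_t=0$ and (13) takes values in $[0,1]$. The singular points $y=t\pm\mathrm i\sqrt{t-t^2}$ have squares $2t^2-t\pm2\mathrm it\sqrt{t-t^2}$.

Choose $t$ and $\theta\ge1$, with $\theta=1$ or $t=3/4$, such that $2\theta^2t\sqrt{t-t^2}=|\mathrm{Im}\,z|$. Put
$$
x_1=\mathrm{Re}\,z+\theta^2(2t^2-t),\qquad v(\zeta)=U_t\big(\sqrt{x_1-\zeta}/\theta\big).
$$
Then $v$ is subharmonic on $\mathbb C$ and vanishes on $[x_1,\infty)$. Its Riesz measure consists of masses $1/4$ at $z$ and at $\bar z$, and of a measure $\chi$ of infinite mass on $[x_1,\infty)$ with density at most $1/(2\pi\sqrt{x-x_1})$. Since $v$ has order $1/2$, Hadamard's representation gives, for real $x$,
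$$
v(x)-v(0)=\mathcal L[\chi](x)+\tfrac12\log|1-x/z| .
$$
We must show that $v(x)-v(0)\le V_{x_0}(1/2)$ for $x\ge0$.

By (13), on the positive axis $U_t$ decreases for $y^2<4t^2-3t$ and increases afterwards. Hence $v(x)\le\max(0,v(0))$ for $x\ge0$, and it suffices to prove $v(0)\ge-V_{x_0}(1/2)$. If $t=3/4$, then $v(0)\ge0$.

If $\theta=1$, put $y_t=(x_0+2t^2-t)^{1/2}$. Then $4t^2-3t<y_t^2\le x_1$, so $v(0)\ge U_t(y_t)$. For real $y$ we have $\partial_tU_t=-y^3/W$. Together with (13), this yields
$$
\frac{d}{dt}U_t(y_t)=\frac{y_t(4t-3)(x_0-2t^2)}{2W}\le0 .
$$
Therefore $v(0)\ge U_1(y_1)=-V_{x_0}(1/2)$. □

**Theorem 5.1.** *Let $c$ be nondegenerate, as almost every sensor is. Along any admissible sequence $(\delta,S)$,*
$$
n_*(\delta,S)=(1+o(1))\Big(K+\min_{\tau>0}\frac{2\pi N_0\cosh\tau+\Lambda}{4\tau}\Big).
$$

*Proof.* The upper bound is Theorem 4.1. Suppose that, along a subsequence, there are $\delta$-regulators of order $n\le(1-\epsilon)(K+\mathcal N)$. Put $R=\lfloor\ell^2(\delta-\lambda_1)\rfloor$. By Proposition 3.1, $F\ne0$ for $\mathrm{Re}\,\zeta<R$, and $m$ divides $a$. Thus $K\le n$, which gives
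$$
n=O(\mathcal N),\qquad n-K\le(1-\epsilon)\mathcal N .\tag{14}
$$
We may assume that $\mathcal N/\sqrt R\to\nu_*\in(0,\infty]$.

If $\nu_*=\infty$, put $X=\lceil\mathcal N^2\rceil$. Then (8) gives $\Lambda\sim2\mathcal N\log(X/R)$. By (7), Lemma 5.2 applies with $z=z_*$, and it contradicts (14).

Let $\nu_*<\infty$ and take $X=R$. Then $\Lambda/\sqrt R\to\lambda:=2V_1(\nu_*)\ge0$ and $K=o(\sqrt R)$. We may assume that $n/\sqrt R\to\nu<\nu_*$ and that the limits in (12) exist. We shall construct an entire function that equals $1$ at $\mu_1$ and is negligible at all other nodes, and whose growth is too slow to allow this.

*Step 1: the internal model.* In $\mathrm{Re}\,\zeta<1$, the function $u_F$ is harmonic and the convergence to it is locally uniform. From $F(0)=b(0)N(0)$ we get $u_b(0)\ge u_F(0)>-\infty$, and therefore $u_a(0)\le u_b(0)$.

Since $F(z_*)=a(z_*)D(z_*)$, the maximum principle for $a/m$ gives, for fixed $\varrho>0$ and large $R$,
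$$
e^\Lambda|F(z_*)|\le|D(z_*)|\,(2/\varrho)^K\max_{|\zeta|=\varrho R}|a| .
$$
Let $R\to\infty$, using (7), and then let $\varrho\to0$. We obtain $\lambda+u_F(0)\le u_a(0)$. Hence
$$
u_F(0)-u_b(0)\le-\lambda .\tag{15}
$$

*Step 2: a polynomial.* Put $\varepsilon=(1-\nu/\nu_*)/3$. Choose $x_0<1$ so close to $1$ that
$$
\nu':=\nu+\sigma_0([x_0,1])\le(1-2\varepsilon)\nu_*,\qquad 2V_{x_0}(\nu_*)\le\lambda+\varepsilon/10,
$$
and such that $\sigma_b$ does not charge the line $\mathrm{Re}\,\zeta=x_0$. Split the measure of Lemma 5.1 as $\eta=\eta_-+\eta_+$, to the left and right of this line. To the left of it, $\sigma_b=\sigma_0+\eta_-$.

Factor $b=b_-b_+$, where $b_+(0)=1$ and $b_+$ contains the zeros with $\mathrm{Re}\,\zeta\ge x_0R$. The Riesz representation of subharmonic functions of logarithmic growth gives
$$
u_F+u_b=h+u_F(0)+u_b(0)+\mathcal L[\eta],\qquad u_{b_-}=u_b(0)+\mathcal L[\sigma_0|_{[0,x_0]}+\eta_-].\tag{16}
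$$

The function $\log^+(1/|z|)$ is $\eta$-integrable, because $u_F(0)+u_b(0)$ is finite. By discretizing $\eta_-/2$, for instance by independent sampling, we obtain polynomials $b_0$ such that $b_0(0)=1$, $\deg b_0\le|\eta_-|\sqrt R/2$ and $u_{b_0}=\frac12\mathcal L[\eta_-]$. Put
$$
D_R=\prod_{0<\mu_j<R}(1-\zeta/\mu_j),\qquad \Pi=b_+b_0D_R .
$$
Since $\deg b_-\ge(\sigma_0([0,x_0])+|\eta_-|-o(1))\sqrt R$, we have $\deg\Pi\le(\nu'+o(1))\sqrt R$.

At nodes $\mu_j\ge R$, the relation $F=bN$ gives $\Pi^2=H/N$, where $H=b_+Fb_0^2D_R^2/b_-$ is analytic in $\mathrm{Re}\,\zeta>x_0R$. By (16),
$$
u_H=h+u_F(0)-u_b(0)+\mathcal L[\eta_++2\sigma_0|_{[x_0,1]}].
$$
The measure in brackets has mass at most $2\nu'$. Remove its part in $|z|>T$, and add a mass at $1+\mathrm iT$ that brings the total to $2\nu'$. Call the result $\eta'$. For large $T$, $x\ge0$ and $|z|>T$, we have
$$
\log\Big|1-\frac x{1+\mathrm iT}\Big|\ge\max\Big\{-T^{-2},\ \log\Big|1-\frac xz\Big|-1\Big\}.
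$$
The removed mass tends to zero as $T\to\infty$. By (15), we can therefore fix $T$ such that
$$
u_H(x)\le-\lambda+\mathcal L[\eta'](x)+\varepsilon/10,\qquad x\ge1 .\tag{17}
$$

*Step 3: a multiplier.* Take $\chi$ from Lemma 5.3, where $\vartheta\le1-2\varepsilon$. Choose $x_i$, $i\ge1$, with $\sqrt R\,\chi([0,x_i])=i$, and put $E_0(\zeta)=\prod_{i\ge1}\big(1-\zeta/(Rx_i)\big)$. Since $Rx_i\ge(\pi i/\vartheta)^2$, we have $|E_0(\zeta)|\le e^{\vartheta\sqrt{|\zeta|}}$.

Fix $x\ge1$. The function $\xi\mapsto\log|1-x/\xi|$ decreases on $(0,x)$ and increases on $(x,\infty)$. Bound its value at $x_i$ by its $\chi$-mean over $[x_{i-1},x_i]$ if $x_i<x$, and over $[x_i,x_{i+1}]$ otherwise. Only the interval containing $x$ is left unused. Because $\chi(J)\le\sqrt{|J|}$, the mean over that interval is at least $-\log(CRx)$. Hence
$$
|E_0(Rx)|\le CRx\,e^{\sqrt R\,\mathcal L[\chi](x)} .\tag{18}
$$
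Define
$$
G(\zeta)=\Pi(\zeta)E_0(\zeta)\Big(\frac{\sin\sqrt{\zeta/R}}{\sqrt{\zeta/R}}\Big)^{\lfloor\varepsilon\sqrt R\rfloor}.
$$
Then $G(0)=1$, and $G$ vanishes at the other nodes below $R$.

*Step 4: the contradiction.* For $x\ge1$ we have $\sin^2\!\sqrt x/x\le\min(e^{-1/4},1/x)$. By (17) and Lemma 5.3, $u_H+2\mathcal L[\chi]\le\varepsilon/5$ on $[1,\infty)$. For every fixed $T_1$, (F1), (G1) and (18) now give
$$
|G(\mu_j)|^2\le e^{(\varepsilon/5-\varepsilon/4+o(1))\sqrt R},\qquad R\le\mu_j\le T_1R .
$$
For large $x$ we have $|\Pi(Rx)|\le e^{C\sqrt R}x^{\deg\Pi}$ and $\mathcal L[\eta'](x)\ge2\nu'\log x-C$. By Lemma 5.3 and (18), $|G(Rx)|^2\le e^{C\sqrt R}x^{-\varepsilon\sqrt R/2}$. If $T_1$ is large, this is at most $x^{-\varepsilon\sqrt R/4}$ for $x\ge T_1$. Thus $\sum_{j\ge2}|G(\mu_j)|\to0$.

For each fixed large $R$, the function $\xi^4G(\xi^2)$ has exponential type less than $1$ and is bounded on the real axis. By the Phragmén–Lindelöf theorem, $G=O(|\zeta|^{-2}e^h)$. Integrating $G/D$ over the midpoint circles and using (4), we obtain
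$$
\sum_{j\ge1}\frac{G(\mu_j)}{D'(\mu_j)}=0 .
$$
The first term equals $1/D'(0)$, and the sum of the others tends to zero. This is a contradiction. □

## 6 Examples

In this section the sensor is nondegenerate. An explicit instance is $p=1$, $q$ constant and $c(x)=x^2$. Here $r_1=1/3$ and $r_j=4/\mu_j$ for $j\ge2$, so Proposition 3.2(b) applies.

By (8), $\mathcal N$ has the parametric form
$$
\frac{\mathcal N}{N_0}=\frac\pi2\sinh\tau,\qquad \frac\Lambda{N_0}=2\pi(\tau\sinh\tau-\cosh\tau).
$$
Thus $\mathcal N\sim\pi N_0/(2L_0)=2.370\ldots N_0$ if $\Lambda=o(N_0)$, and
$$
\mathcal N\sim\frac{\Lambda}{4\log(\Lambda/N_0)}\qquad\text{if }\Lambda/N_0\to\infty .\tag{19}
$$

**Polynomial signals.** Let $\mathbf N(0)\ne0$ and $\mathbf m=s^K$, with $K\sim\delta^\gamma$ and $\gamma>0$. Then $\Lambda=K\log\delta+O(K)$. Since $N_0\asymp\sqrt\delta$, Theorem 5.1 and (19) give
$$
n_*\sim\begin{cases}\dfrac{\pi N_0}{2L_0},&\gamma<1/2,\\[2mm] \dfrac{K\log\delta}{4\log\log\delta},&\gamma=1/2,\\[2mm] \dfrac{4\gamma-1}{4\gamma-2}\,K,&\gamma>1/2.\end{cases}
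$$
For $\gamma=1/2$, the ratio $n_*/(N_0+K)$ tends to infinity.

**Periodic signals.** Let $\mathbf N(0)\ne0$, and let $S$ have the simple eigenvalues $\mathrm ij\omega_0$, $|j|\le J$, where $K=2J+1\sim\delta^\gamma$ and $1/2<\gamma<1$. By (F2) and the Borel–Cantelli lemma, for almost every $\omega_0$ these eigenvalues stay at distance at least $1/(CK)$ from the zeros of $\mathbf N$.

If $\mathrm ij_*\omega_0$ is the eigenvalue nearest to a zero $s$, then $|s-\mathrm ij\omega_0|\ge|j-j_*|\omega_0/2$. So $|\mathbf m(s)|\ge(K/C)^K$ at every zero, while $|\mathbf m(s)|\le(CK)^K$ at a fixed zero. Hence $\Lambda\sim(1-\gamma)K\log\delta$, and
$$
n_*\sim\frac{3\gamma-1}{4\gamma-2}\,K .
$$

**Near resonance at a fixed rate.** Fix $\delta>0$. Consider exosystems of bounded dimension and bounded spectrum for which $0<\varepsilon:=\min_{\mathbf N(s)=0}|\mathbf m(s)|\to0$. Then
$$
n_*\sim n_\varepsilon:=\frac{\log(1/\varepsilon)}{4\log\log(1/\varepsilon)} .
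$$
For the upper bound, apply Theorem 4.1 and (19) with the larger rate $\log\log(1/\varepsilon)$.

For the lower bound, note that the minimizing zero lies within $o(1)$ of $\mathbb C_+$. Lemma 5.2 therefore applies with $R=\ell^2\delta$ and $X=\lceil n_\varepsilon^2\rceil$. It gives $\log(1/\varepsilon)\le(4n_*+o(n_\varepsilon))\log\log(1/\varepsilon)$.

## 7 Conclusion

For almost every sensor, we have found the asymptotically least order of an LTI regulator for the plant of [13], jointly in the decay rate and in the exosystem, whenever the exosystem satisfies the transmission zero condition and has spectral radius $o(\delta)$. The exosystem enters only through the degree $K$ and the resonance margin $\Lambda$.

The $o(1)$ term is not quantified, and no bound on transients is claimed. We make no assertion for degenerate sensors, and we have not decided whether the indicator sensor in the numerical example of [13] is nondegenerate. Exosystems with frequencies of order $\delta$ or larger also remain to be treated.

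## Appendix

**Proof of Proposition 3.1.** The closed-loop generator is associated with a bounded sesquilinear form on $H^1(0,1)\times\mathbb C^n$. By the trace inequality, this form is coercive after a shift. The semigroup is therefore analytic with compact resolvent, and its growth bound is the largest real part of an eigenvalue.

An eigenvector for $s$ has the form $(\xi\phi(\cdot,s),x_c)$, where
$$
\xi\mathbf D(s)=C_cx_c+D_c\xi\mathbf N(s),\qquad (sI-A_c)x_c=B_c\xi\mathbf N(s).
$$
The determinant of this system is a nonzero constant multiple of $F$. So the closed-loop spectrum is the zero set of $F$.

If the closed loop is exponentially stable, its spectrum is disjoint from $\sigma(S)$. Each trajectory is then the sum of an undisturbed trajectory and a steady state linear in $w$. In the steady state write $e=Ew$ and $u=Uw$. Below, all functions are read as functions of $s$.

For a regulator $E=0$, because $\sigma(S)\subset\mathbb C_+$. If $Q=d_1=d_2=0$, then $E=-d_3(aN/F)(S)$. Since $d_3$ is arbitrary and $N,F$ do not vanish on $\sigma(S)$, we get $a(S)=0$. Thus $m$ divides $a$.

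Conversely, the controller equation gives $Ua(S)=Eb(S)$. If $m$ divides $a$, then $a(S)=0$, and $b(S)$ is invertible because $bN=F\ne0$ on $\sigma(S)$. Hence $E=0$. □

**Proof of Proposition 3.2.** We begin with a consequence of the lower bound on $|r_j|$ in (G1). By (5) and Cauchy's estimate, $|N'|\le Cj$ within unit distance of $\mu_j$. So the zeros of $N$ stay at distance at least $j^{-C}/C$ from $\mu_j$. By (4),
$$
|D(z)|\ge(1+|z|)^{-C}/C\qquad\text{if }N(z)=0 .\tag{20}
$$

*Part (b).* Take $\rho_j=r_j$. Then $M$ is the identity, so (G1) and (G3) hold. The zeros of $P$ are real and satisfy $|P'(z)|\ge r_1/z^2$. With (20), this gives (G2).

The values $(bF)(\mu_j)=b(\mu_j)^2r_jD'(\mu_j)$ alternate weakly in sign, and a zero of $bF$ at a node is at least double. Thus $bF$ has at least one zero per gap between nodes, counted with multiplicity. This gives (G4).

*Part (a).* Take $\rho_j=1/j$. Then the parameter $\theta_0$ adds $\theta_0$ times the identity to $M=\mathrm{diag}\{jr_j\}$. Consequently, a fixed $d$-dimensional compression of $M$ has an eigenvalue in $[-\varepsilon,\varepsilon]$ only for $\theta_0$ in a set of measure at most $2d\varepsilon$. We combine this observation with the Borel–Cantelli lemma and Fubini's theorem.

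*Conditions (G1) and (G3).* For almost every $\theta_0$, all $r_j$ are nonzero and $|jr_j|\ge j^{-2}$ for large $j$. This gives (G1). For each integer $X$ there are at most $\sqrt X$ pairs $(R,k)$ in (6), and $\deg\omega\le C\sqrt X$. So (G3) fails at level $X$ on a set of measure $O(X^{-2})$, which is summable.

*Condition (G2).* Fix $\theta_0$ such that the lower bound on $|r_j|$ holds for $j\ge3$. Let $(\theta_1,\theta_2)$ range over a bounded set. After rescaling, these parameters add $\theta_1D/\zeta+\theta_2D/(\zeta-\mu_2)$ to $N$.

Let $i$ be a large integer and $\varepsilon=e^{-A\sqrt i}$. Suppose that $N(z)=0$ and $|N'(z)|\le\varepsilon$ for some $z$ with $i\le|z|\le i+1$. At the nearest point $z'$ of a square grid of mesh $\varepsilon$,
$$
|N(z')|\le\varepsilon^2e^{C\sqrt i},\qquad |N'(z')|\le\varepsilon e^{C\sqrt i},
$$
and $z'$ is at distance at least $i^{-C}$ from the nodes. The affine map $(\theta_1,\theta_2)\mapsto(N(z'),N'(z'))$ has determinant of modulus
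$$
\mu_2|D(z')|^2/|z'(z'-\mu_2)|^2\ge i^{-C}.
$$
Taking suitable real or imaginary parts, we see that each $z'$ excludes a parameter set of area at most $\varepsilon^3e^{C\sqrt i}$. There are $O(i\varepsilon^{-2})$ such grid points. For large $A$ the total is summable in $i$. With (20), this gives (G2) for all large zeros, for almost all parameters.

The finitely many remaining zeros need only be simple. For fixed $\theta_2$, a multiple zero away from the nodes requires $-\theta_1$ to be a critical value of the meromorphic function $\zeta P|_{\theta_1=0}$. There are only countably many such values.

*Condition (G4).* Fix a compact interval $J\subset(0,\infty)$ with rational ends. For an integer $X$, consider the $d$ points $x_j=\mu_j/X$ in $J$, so that $d\sim\sigma_0(J)\sqrt X$. Let $\Pi_J=\prod(\zeta-x_j)$.

Let $\mathcal F_X$ be the set of polynomials of degree at most $\log^2X$ whose coefficients lie in $e^{-\log^3X}\mathbb Z$ and have modulus at most $e^{\log^3X}$. It has $e^{O(\log^5X)}$ elements. For $\varphi_0\in\mathcal F_X$ and $0\le l<d$, compress $\mathrm{diag}\{jr_j\}$ to the polynomials of degree at most $l$ on the points $x_j$, using the weights
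$$
W_j=\frac{e^{-\varphi_0(x_j)}|D'(\mu_j)|}{j\,|\Pi_J'(x_j)|}.
$$
For almost every $\theta_0$, for every $J$ and all large $X$, none of these compressions has an eigenvalue of modulus at most $e^{-X^{1/4}}$. Fix such a $\theta_0$.

Suppose that $(\sigma_F+\sigma_b)(J)<\sigma_0(J)$. Take a thin ellipse with foci at the ends of $J$. Let $\pi_1,\pi_2$ be the real monic polynomials formed from the zeros of $F(X\,\cdot)$ and $b(X\,\cdot)$ inside it. For some $\varepsilon>0$ and all large $X$,
$$
\deg\pi_1+\deg\pi_2\le d-2\varepsilon\sqrt X .
$$
In the ellipse, $(F/b)(X\,\cdot)=\pm e^{\varphi}\pi_1/\pi_2$, with $\varphi$ analytic and real on $J$. Since $F=bN$ at the nodes,
$$
\pm\pi_1(x_j)e^{\varphi(x_j)}=\pi_2(x_j)r_jD'(\mu_j).
$$
The harmonic function $\mathrm{Re}\,\varphi$ has $L^1$ norm $O(\sqrt X)$, so $\varphi=O(\sqrt X)$ on a smaller confocal ellipse. Truncate its Chebyshev series at degree $O(\log X)$ and round the coefficients. This gives $\varphi_0\in\mathcal F_X$ with $|\varphi-\varphi_0|\le1$ on a third fixed ellipse.

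Next approximate $e^{\varphi-\varphi_0}$ on $J$ by its Chebyshev sum of degree $\lfloor\varepsilon\sqrt X\rfloor$, and multiply by $\pm\pi_1$. We obtain a polynomial $\pi_3$ with $\deg\pi_3+\deg\pi_2\le d-2$ and
$$
\pi_3(x_j)=(1+\varepsilon_j)e^{-\varphi_0(x_j)}\pi_2(x_j)r_jD'(\mu_j),\qquad |\varepsilon_j|\le e^{-\sqrt X/C}.
$$
For every polynomial $\pi_4$ of degree at most $l=\deg\pi_2$, the divided difference $\sum_j(\pi_3\pi_4)(x_j)/\Pi_J'(x_j)$ vanishes. Both $D'(\mu_j)$ and $\Pi_J'(x_j)$ alternate in sign, so
$$
\sum_jW_j\,jr_j(1+\varepsilon_j)\,\pi_2(x_j)\pi_4(x_j)=0 .
$$
Hence the corresponding compression has an eigenvalue of modulus at most $\max|jr_j\varepsilon_j|$. This is less than $e^{-X^{1/4}}$ for large $X$, a contradiction.

Thus $(\sigma_F+\sigma_b)(J)\ge\sigma_0(J)$ for every such $J$, and (G4) follows by regularity of the measures. □

## References

[1] B. Beckermann, S. Güttel and R. Vandebril. On the convergence of rational Ritz values. *SIAM J. Matrix Anal. Appl.* 31, 2010.

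[2] V. D. Blondel, M. Gürbüzbalaban, A. Megretski and M. L. Overton. Explicit solutions for root optimization of a polynomial family with one affine constraint. *IEEE Trans. Automat. Control* 57, 2012.

[3] R. F. Curtain. Finite dimensional compensators for parabolic distributed systems with unbounded control and observation. *SIAM J. Control Optim.* 22, 1984.

[4] J. Deutscher. Output regulation for linear distributed-parameter systems using finite-dimensional dual observers. *Automatica* 47, 2011.

[5] B. A. Francis and W. M. Wonham. The internal model principle of control theory. *Automatica* 12, 1976.

[6] J. S. Freudenberg and D. P. Looze. Right half plane poles and zeros and design tradeoffs in feedback systems. *IEEE Trans. Automat. Control* 30, 1985.

[7] L. Grüne and T. Meurer. Finite-dimensional output stabilization for a class of linear distributed parameter systems – a small-gain approach. arXiv:2104.06102.

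[8] L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

[9] B. R. Hunt, T. Sauer and J. A. Yorke. Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bull. Amer. Math. Soc.* 27, 1992.

[10] R. Katz and E. Fridman. Constructive method for finite-dimensional observer-based control of 1-D parabolic PDEs. *Automatica* 122, 2020.

[11] P. Koosis. *The Logarithmic Integral II*. Cambridge University Press, 1992.

[12] B. Ya. Levin. *Lectures on Entire Functions*. American Mathematical Society, 1996.

[13] B. Li, E. Fridman and G. Weiss. Output regulation for linear parabolic systems using finite-dimensional tracking-error-based control. arXiv:2607.23032.

[14] D. G. Luenberger. An introduction to observers. *IEEE Trans. Automat. Control* 16, 1971.

[15] V. A. Marchenko. *Sturm–Liouville Operators and Applications*. AMS Chelsea, 2011.

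[16] V. Natarajan and L. Paunonen. Reduced-order control of parabolic systems with unbounded input and output operators. arXiv:2612.43405.

[17] V. Natarajan and G. Weiss. Minimal order controllers for output regulation of nonlinear systems. *IFAC J. Syst. Control* 7, 2019.

[18] D. J. Newman. Rational approximation to $|x|$. *Michigan Math. J.* 11, 1964.

[19] L. Paunonen and D. Phan. Reduced order controller design for robust output regulation. *IEEE Trans. Automat. Control* 65, 2020.

[20] E. A. Rakhmanov. Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable. *Sb. Math.* 187, 1996.

[21] R. Rebarber and G. Weiss. Internal model based tracking and disturbance rejection for stable well-posed systems. *Automatica* 39, 2003.

[22] F. Wegner. Bounds on the density of states in disordered systems. *Z. Phys. B* 44, 1981.
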